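# Lot sizing with a rolling carbon emission constraint: the price of a longer window

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lot sizing; Carbon emission; Rolling window; Worst-case analysis

**Abstract.** The rolling constraint of Absi et al. (2013) limits the average carbon emission per unit supplied over every $R$ consecutive periods. We ask by what factor the optimal cost can grow when the window is lengthened to $L=kR+r$ periods, $0\le r<R$, and the limit is unchanged. The supplying modes and the limit are stationary, while demands, holding costs and the horizon are arbitrary. The worst-case factor lies between $1+r/k$ and $1+g(r)/k$, where $g(r)\le 2r$ is an explicit integer equal to $r\ln 4+O(1)$. The upper bound is exact when $k=1$ and $R$ is large enough in terms of $r$. In particular, for $R\ge4$, one additional period can triple the optimal cost, and never does more. We also determine the factor for all shorter windows, for $L=2R-1$, and for $L=kR+1$ as $R\to\infty$.

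## 1. Introduction

A standard on carbon intensity specifies a limit per unit of product and a length of time over which emissions are averaged. A longer averaging period looks like a concession to the company, since clean and polluting lots have more room to offset each other. With a rolling window this can be false. This paper measures how false it can be.

Benjaafar et al. [4] brought emission caps into lot sizing, and Retel Helmrich et al. [10] gave hardness results and approximation schemes for a cap on total emissions. Absi et al. [1] introduced limits on the average emission per unit in a model with several supplying modes. Their rolling constraint applies to every window of $R$ periods. It contains the periodic constraint ($R=1$), for which they give a polynomial algorithm, and the global constraint ($R=T$), for which they prove NP-hardness. Periodic constraints were later studied with fixed emissions [2] and with inventory bounds [9]. These works optimize under a given constraint. To our knowledge, the optimal costs under two different windows have not been compared.

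It is classical that the signs of window sums of one length need not carry over to another length [7]. Closer to our subject, Hosseini et al. [6] bound the advantage of nonstationary over stationary decisions under a sliding-window constraint with linear rewards, and exhibit such an advantage on a horizon that ends partway through a window. Their bound is additive, and concerns one window length and no setup costs.

Let $\rho(R,L)$ be the worst-case ratio of the optimal cost with window $L$ to the optimal cost with window $R$, over all instances with stationary modes and a stationary limit. For $r\ge1$, define

$$q=\frac r{r+1},\qquad g(r)=\min\{n_1+n_2:\ n_1,n_2\in\mathbb Z_{\ge0},\ q^{n_1}+q^{n_2}\le1\},\tag{1}$$

and set $g(0)=0$. For $r=1,\dots,5$ the values are $2,4,5,7,8$. Our main result is that, for $L=kR+r$ with $k\ge1$ and $0\le r<R$,

$$1+\frac rk\ \le\ \rho(R,L)\ \le\ 1+\frac{g(r)}k\ \le\ 1+\frac{2r}k.\tag{2}$$

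The price of a longer window is therefore a sawtooth function of $L$. For $R\ge2$ and small $\varepsilon>0$, one must reach lengths of order $R^2/\varepsilon$ before every longer window is guaranteed to cost at most $1+\varepsilon$ times as much as window $R$. Both ends of (2) are attained, as Table 1 shows.

**Table 1.** Exact values of $\rho(R,L)$.

| New window | Condition | $\rho(R,L)$ | Theorem |
|---|---|---|---|
| $L<R$ | none | $2R-1$ | 1 |
| $L=2R-1$ | none | $R$ | 3 |
| $L=2k+1$ | $R=2$ | $1+1/k$ | 5 |
| $L=R+1$ | $R\ge4$ | $3$ | 6 |
| $L=R+r$ | $R\ge R_0(r)$ | $1+g(r)$ | 6 |
| $L=kR+1$ | $k\ge2$, limit as $R\to\infty$ | $k/(k-1)$ | 7 |

The upper bounds are constructive. They change the mix of modes in selected periods and keep all order quantities and inventories. Two familiar ideas appear in the proofs: averaging over shifted partitions [3,5], and geometrically increasing thresholds, as in online $k$-search [8].

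Section 2 presents the model and Section 3 the basic tools. Section 4 compares the rolling constraint with the periodic and global ones. Section 5 proves the upper bound in (2) and constructs tight instances. Section 6 lists the remaining questions.

## 2. Mathematical programming model

We use the model of [1] with $T$ periods and $M$ stationary modes.

*Parameters:*

- $d_t\ge0$: demand of period $t$.
- $h_t(s)\ge0$: cost of ending period $t$ with $s$ units in stock.
- $f^m,p^m\ge0$: setup cost and unit cost of mode $m$.
- $\bar e^m=e^m-E^{\max}$: unit emission of mode $m$ minus the limit. At least one mode has $\bar e^m\le0$.

*Variables:*

- $x_t^m\ge0$: quantity obtained from mode $m$ in period $t$.
- $y_t^m\in\{0,1\}$: setup indicator.
- $s_t\ge0$: inventory, with $s_0=s_T=0$.

$$\min\ \sum_{t=1}^T\sum_{m=1}^M(p^mx_t^m+f^my_t^m)+\sum_{t=1}^Th_t(s_t)\tag{3}$$

$$\text{s.t.}\quad s_{t-1}+\sum_{m=1}^Mx_t^m=d_t+s_t,\qquad x_t^m\le\Big(\sum_{u=t}^Td_u\Big)y_t^m\qquad\text{for all }t,m.\tag{4}$$

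A solution of (4) is a *plan*. Its quantity, net emission and supplying cost in period $t$ are

$$X_t=\sum_mx_t^m,\qquad E_t=\sum_m\bar e^mx_t^m,\qquad c_t=\sum_m(p^mx_t^m+f^my_t^m).$$

Let $C=\sum_tc_t$, which is at most the cost of the plan. For any sequence $a$ and set of periods $A$, we write $a(A)=\sum_{t\in A}a_t$. We also write $z^+=\max(z,0)$.

### 2.1. Rolling carbon emission constraint

An *$R$-window* is a set of $R$ consecutive periods of $[1,T]$. A plan is *$R$-feasible* if

$$E(W)\le0\qquad\text{for every $R$-window }W.\tag{5}$$

Problem (3)–(5) is called ULS-RC in [1]. We denote its optimal value (infimum) by $\mathrm{OPT}_R$.

### 2.2. The price of a change of window

We define $\rho(R,L)$ as the least constant such that $\mathrm{OPT}_L\le\rho(R,L)\,\mathrm{OPT}_R$ for every instance with $T\ge\max(R,L)$.

If $R$ divides $L$, every $R$-feasible plan is $L$-feasible, and an instance with a single mode shows that $\rho(R,L)=1$. From now on, the notation $L=kR+r$ means $k\ge1$ and $1\le r<R$.

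**Example.** Let $E^{\max}=1$. A clean mode has emission $0$ and setup cost $1$. A conventional mode has emission $3$ and no setup cost. Unit costs are zero, storage is prohibitively expensive, and the demands are $(1,2,1,8,1,2,1)$.

A single clean lot in period 4 is 4-feasible, so $\mathrm{OPT}_4=1$. With window 5 this lot is still necessary, and it leaves net emissions $2,4,2$ in the three windows. A second clean lot would have to lie in all three, hence in period 3 or 5, where it removes only 3. Clean lots in periods 3, 4 and 5 suffice, so $\mathrm{OPT}_5=3$.

## 3. ULS-RC problem analysis

Let $V$ be an $L$-window with first period $v$, where $L=kR+r$. Its *remainder intervals* are

$$I_l=[v+lR,\ v+lR+r-1],\qquad l=0,\dots,k.$$

We call $I_0$ the *head* of $V$ and $I_k$ its *tail*.

**Property 1.** *In an $R$-feasible plan, $E(V)\le E(I_l)$ for $l=0,\dots,k$.*

**Proof.** The set $V\setminus I_l$ is a disjoint union of $k$ windows of length $R$. □

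The *credit* of a set of periods $A$ is $G(A)=\sum_{u\in A}(-E_u)^+$. Since the modes are stationary, the lots that earn this credit can be reproduced in another period.

**Lemma 1.** *Consider a plan, a set of periods $A$ and a period $t$ with $E_t>0$. By changing only the mix of modes in period $t$, one can lower $E_t$ by $\min\{E_t,G(A)\}$ at an additional cost of at most $c(A)$.*

**Proof.** We may assume $G(A)>0$. Let $\xi^m$ be the sum of $x_u^m$ over the periods $u\in A$ with $E_u<0$, and let $Y=\sum_m\xi^m$. Set

$$z=\min\{E_t,G(A)\},\qquad\lambda=\frac{z}{G(A)+E_tY/X_t}.$$

Then $\lambda\le1$ and $\lambda Y/X_t\le1$. Replace $x_t^m$ by $(1-\lambda Y/X_t)x_t^m+\lambda\xi^m$. The total quantity is still $X_t$, and the net emission becomes $E_t-z$. Every newly used mode is used somewhere in $A$, and $\lambda\le1$. Hence the cost grows by at most $c(A)$. □

We call this operation *repairing $t$ from $A$*. Repairs are always computed from the original plan, so distinct periods can be repaired simultaneously. If several repairs are prescribed for one period, we perform only one that lowers it most. Periods with $E_t\le0$ are left alone.

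If the plan is $R$-feasible and $W$ is an $R$-window containing $t$, then $G(W\setminus\{t\})\ge E_t$. Repairing $t$ from $W$ or from $W\setminus\{t\}$ therefore removes all of $E_t^+$.

The next lemma produces lower bounds. An *$L$-cover* of a sequence $b_1,\dots,b_T$ is a set of periods $N$ such that $b^+(N\cap V)\ge b(V)$ for every $L$-window $V$.

**Lemma 2.** *Let $b_1,\dots,b_T$ be integers, with $T\ge\max(R,L)$ and $b(W)\le0$ for every $R$-window $W$. Suppose that exactly $\nu\ge1$ entries are negative and that the smallest $L$-cover has size $\tau$. Then some instance with horizon $T$, two modes and a stationary linear holding cost has $\mathrm{OPT}_R\le\nu$ and $\mathrm{OPT}_L\ge\nu+\tau$. In particular, $\rho(R,L)\ge1+\tau/\nu$.*

**Proof.** Let $B=\sum_t|b_t|$ and $\eta=1/(4B)$. The clean mode has $\bar e=-\eta$ and setup cost $1$. The other mode has $\bar e=1$ and setup cost $0$. Unit costs are zero and $h_t(s)=4T^2s$. Set $d_t=b_t$ if $b_t\ge0$, and $d_t=|b_t|/\eta$ otherwise.

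Supply each demand in its own period, using the clean mode exactly when $b_t<0$. This gives $E_t=b_t$, so $\mathrm{OPT}_R\le\nu$.

Now consider an $L$-feasible plan. The positive entries form a cover, so $\nu+\tau\le T$, and we may assume that the plan costs at most $T$. All inventories are then at most $\epsilon=1/(4T)$, and $|X_t-d_t|\le\epsilon$.

The credit of the whole horizon is at most $\eta\sum_td_t\le B$. A period with $b_t<0$ and no clean setup would have $E_t\ge4B-\epsilon>B$, which is infeasible. Hence all $\nu$ such periods have a clean setup.

Let $N$ be the set of other periods with a clean setup. We have $E_t\ge b_t-\epsilon$ for $t\notin N$, and $E_t\ge-\eta b_t-\epsilon$ for $t\in N$. For every $L$-window $V$,

$$0\ge E(V)\ge b(V\setminus N)-\eta B-T\epsilon=b(V\setminus N)-\tfrac12.$$

By integrality, $b(V\setminus N)\le0$. Thus $N$ is an $L$-cover, and the plan costs at least $\nu+\tau$. □

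## 4. The rolling constraint compared with the periodic and global constraints

We begin with shorter windows. In the worst case, removing one period from the window is as expensive as imposing the periodic constraint.

**Theorem 1.** *If $L<R$, then $\rho(R,L)=2R-1$.*

**Proof.** Take an $R$-feasible plan. For each $t$, choose an $R$-window $W\ni t$ and repair $t$ from $W\setminus\{t\}$. The result is 1-feasible, hence $L$-feasible. Each $c_u$ is charged only by periods $t$ with $0<|t-u|<R$, so the additional cost is at most $(2R-2)C$.

Conversely, let $T=2R-1$, $b_R=-(R-1)$ and $b_t=1$ otherwise. Every $R$-window has sum zero. Each positive entry lies in an $L$-window that avoids period $R$, so it belongs to every $L$-cover. Lemma 2 applies with $\nu=1$ and $\tau=2R-2$. □

The global constraint can also be more expensive than the rolling one.

**Theorem 2.** *Over instances with horizon $T=kR+r$, the worst-case value of $\mathrm{OPT}_T/\mathrm{OPT}_R$ is exactly $1+r/k$. Consequently, $\rho(R,kR+r)\ge1+r/k$.*

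**Proof.** Take an $R$-feasible plan. Among the windows $[lR+1,(l+1)R]$, $0\le l<k$, choose one, $A$, with $c(A)\le C/k$. Its first $r$ periods form a remainder interval of $[1,T]$. By Property 1, repairing them from $A$ makes the plan $T$-feasible. The additional cost is at most $rC/k$.

Conversely, let $b_t=1$ if $t\bmod R\in\{1,\dots,r\}$, let $b_t=-r$ if $R$ divides $t$, and let $b_t=0$ otherwise. Every $R$-window has sum zero, and the whole horizon has sum $r$. Lemma 2 applies with $\nu=k$ and $\tau=r$. □

The effect persists on long horizons. Extend the last sequence periodically to $T=n(k+1)R$. It then has $n(k+1)$ negative entries and $n$ disjoint windows of length $kR+r$ and sum $r$. Lemma 2 gives a ratio of at least $1+r/(k+1)$ for every $n$.

**Theorem 3.** *For every $L\ge R$ we have $\rho(R,L)\le R$, with equality when $L=2R-1$.*

**Proof.** Repair each $t\le T-R+1$ from $[t+1,t+R-1]$, at an additional cost of at most $(R-1)C$. In any $L$-window, the last $R$ periods still have nonpositive total net emission, and each earlier period now has nonpositive net emission. Equality follows from Theorem 2 with $k=1$ and $r=R-1$, the case $R=1$ being trivial. □

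## 5. The uncapacitated single-item lot-sizing problem with a longer window

We first record the size of $g(r)$. Since $q^r\le1/2$, we have $g(r)\le2r$. Moreover, $e^{-1/r}<q<e^{-1/(r+1/2)}$. The inequality $q^{n_1}+q^{n_2}\ge2q^{(n_1+n_2)/2}$ and the choice $n_1=n_2=\lceil(r+\frac12)\ln2\rceil$ then give

$$r\ln4<g(r)<r\ln4+3.\tag{6}$$

### 5.1. A covering lemma

By Property 1, one $L$-window can be corrected with $r$ repairs. The key step is that $g(r)$ repairs suffice for a whole family of overlapping windows.

**Lemma 3.** *Let $a_t\ge0$ for all $t$. Let $\mathcal V$ be a family of $L$-windows whose first periods differ by at most $L-r$. Suppose each $V\in\mathcal V$ has a requirement*

$$w(V)\le\min\{a(\text{head of }V),\ a(\text{tail of }V)\}.$$

*Then some set $N$ of at most $g(r)$ periods satisfies $a(N\cap V)\ge w(V)$ for all $V\in\mathcal V$.*

**Proof.** Order the windows by their first periods, and let $K$ be their intersection. The assumption on first periods has two consequences:

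- If $V\le V'$, then the tail of $V$ lies in $V'$, and the head of $V'$ lies in $V$.
- A period that belongs both to some head and to some tail lies in $K$.

Let $V^*$ have the largest requirement $\omega$. We may assume $\omega>0$.

Take $n_1,n_2$ attaining (1), and write $g=g(r)$. Merge the lists $(q^i/r)_{1\le i\le n_1}$ and $(q^i/r)_{1\le i\le n_2}$ into one list $\theta_1\le\dots\le\theta_g$. Since $q^i/r=q^{i-1}-q^i$,

$$\theta_1+\dots+\theta_g=2-q^{n_1}-q^{n_2}\ge1.\tag{7}$$

*Step 1: periods common to all windows.* We maintain a set $N_0=\{t_1,\dots,t_\kappa\}\subseteq K$ and a number $\mu>0$ such that, with $\sigma=\theta_1+\dots+\theta_\kappa$,

$$\sigma<1,\qquad\omega-a(N_0)=(1-\sigma)\mu,\qquad a_{t_j}\ge\theta_j\mu\quad(j\le\kappa).\tag{8}$$

Initially $N_0=\emptyset$ and $\mu=\omega$. By (7), condition (8) implies $\kappa<g$.

If some $t\in K\setminus N_0$ has $a_t>\theta_{\kappa+1}\mu$, add it to $N_0$. With the new $N_0$ and $\sigma$ and the old $\mu$, we then have $\omega-a(N_0)<(1-\sigma)\mu$. If the left side is nonpositive, $N=N_0$ proves the lemma. Otherwise $\sigma<1$, and decreasing $\mu$ to a suitable positive value restores (8).

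Repeating this, we may assume that (8) holds and

$$a_t\le\theta_{\kappa+1}\mu\qquad\text{for all }t\in K\setminus N_0.\tag{9}$$

The unused numbers $\theta_{\kappa+1},\dots,\theta_g$ form two lists $(q^i/r)_{1\le i\le n}$ and $(q^i/r)_{1\le i\le n'}$, with $n+n'=g-\kappa$. By (7), $q^n+q^{n'}\le1+\sigma$. Put

$$\alpha=\mu(q^n-\sigma)^+,\qquad\alpha'=\mu(q^{n'}-\sigma)^+.$$

Whether or not both numbers are positive, we obtain

$$\alpha+\alpha'\le(1-\sigma)\mu=\omega-a(N_0).\tag{10}$$

*Step 2: a forward sweep.* Start with $F=\emptyset$ and visit the windows $V\le V^*$ in increasing order. As long as the current window satisfies

$$w(V)>\alpha+a(N_0)+a(F),\tag{11}$$

add to $F$ a period of largest value among those of its tail that are outside $N_0\cup F$. Such a period exists and has positive value, because the tail has total value at least $w(V)$.

Let $z_1,z_2,\dots$ be the values added, and define

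$$\zeta_i=\mu q^{\,n+1-i}/r,\qquad i=1,\dots,n.$$

These thresholds increase with $i$, and all are at least $\theta_{\kappa+1}\mu$. We claim that $z_i>\zeta_i$ whenever $i\le n$ and an $i$-th addition occurs.

We argue by induction on $i$. Just before the $i$-th addition, every period of the current tail outside $N_0\cup F$ has value at most $z_i$. Hence (11) gives

$$\alpha+a(N_0\cup F)<rz_i+\sum_{t\in N_0\cup F}(a_t-z_i)^+.$$

Using $a_t-(a_t-z_i)^+=\min(a_t,z_i)$, condition (8) and the induction hypothesis, we get

$$rz_i>\alpha+\sum_{j\le\kappa}\min(\theta_j\mu,z_i)+\sum_{j<i}\min(\zeta_j,z_i).$$

Suppose $z_i\le\zeta_i$. Then $\min(u,z_i)\ge uz_i/\zeta_i$ for all $u\in[0,\zeta_i]$, and $\alpha\ge\alpha z_i/\zeta_i$. Therefore

$$rz_i>\frac{z_i}{\zeta_i}\Big(\alpha+\sigma\mu+\sum_{j<i}\zeta_j\Big)\ge\frac{z_i}{\zeta_i}\Big(\mu q^n+\mu(q^{\,n+1-i}-q^n)\Big)=rz_i.$$

This contradiction proves the claim.

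If $n$ additions have been made, then

$$\alpha+a(N_0)+a(F)\ge\mu(q^n-\sigma)+\omega-(1-\sigma)\mu+\mu(1-q^n)=\omega,$$

so (11) cannot hold again. Thus $|F|\le n$. The claim and (9) show that $F\cap K=\emptyset$. Finally, (11) fails for $V^*$ at the end of the sweep, so (10) gives $a(F)\ge\alpha'$.

*Step 3: a backward sweep.* Visit the windows $V\ge V^*$ in decreasing order and proceed in the same way, with heads, $\alpha'$ and $n'$ in place of tails, $\alpha$ and $n$. This yields a set $F'$ with $|F'|\le n'$, $F'\cap K=\emptyset$ and $a(F')\ge\alpha$. A common element of $F$ and $F'$ would lie in $K$, so $N_0$, $F$ and $F'$ are pairwise disjoint. Their union $N$ has at most $g$ elements.

A window $V\le V^*$ contains $N_0$, all of $F'$, and the part $F_V$ of $F$ built by the time the forward sweep leaves $V$. Hence

$$a(N\cap V)\ge a(N_0)+\alpha+a(F_V)\ge w(V).$$

The case $V\ge V^*$ is symmetric. □

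### 5.2. Upper bounds

**Theorem 4.** *For $L=kR+r$, we have $\rho(R,L)\le1+g(r)/k$.*

**Proof.** Take an $R$-feasible plan. Let $Q=\lfloor T/R\rfloor$ and $A_j=[(j-1)R+1,jR]$ for $1\le j\le Q$.

The head of an $L$-window $V$ ends no later than $T-kR<(Q-k+1)R$. Its last period therefore lies in a block $A_i$ with $i=i(V)\le Q-k+1$. We first show that

$$G(A_{i+l})\ge E(V),\qquad l=0,\dots,k-1.\tag{12}$$

The block $A_{i+l}$ contains the last period of $I_l$. If it contains all of $I_l$, let $J=A_{i+l}\setminus I_l$. Otherwise the block starts inside $I_l$ and contains all periods between $I_l$ and $I_{l+1}$, and we let $J$ be the set of these periods. In both cases $J\subseteq A_{i+l}$, and $I_l\cup J$ is an $R$-window. Thus $G(A_{i+l})\ge-E(J)\ge E(I_l)\ge E(V)$, which proves (12).

For $1\le j\le Q$, let $\mathcal V_j$ consist of the $L$-windows with $j-k+1\le i(V)\le j$. Their first periods differ by less than $kR=L-r$. By Property 1, Lemma 3 applies with $a_t=E_t^+$ and $w(V)=E(V)$. Let $N_j$ be the resulting set.

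Repairing all periods of $N_j$ from $A_j$ costs at most $g(r)c(A_j)$. By (12), it lowers the net emission of each $V\in\mathcal V_j$ by

$$\sum_{t\in N_j\cap V}\min\{a_t,G(A_j)\}\ge\min\{a(N_j\cap V),G(A_j)\}\ge E(V).$$

Every $L$-window belongs to $k$ consecutive families $\mathcal V_j$. It is therefore enough to perform these repairs for the indices $j$ in one residue class modulo $k$. For some class, $\sum_jc(A_j)\le C/k$, and the theorem follows. □

Theorems 2 and 4 establish (2). For large $k$, a different selection of periods comes closer to the lower bound.

**Theorem 5.** *For $L=kR+r$,*

$$\rho(R,L)\le1+\frac{rR}{(k-1)R+2}.$$

*In particular, $\rho(R,L)<1+r/(k-1)$ for $k\ge2$, and $\rho(2,2k+1)=1+1/k$ for $k\ge1$.*

**Proof.** Take an $R$-feasible plan. In each interval $B_u=[u,u+R+r-2]\subseteq[1,T]$, select $r$ periods $t_1<\dots<t_r$ with the largest values of $E_t^+$. Period $t_i$ lies in the $R$-window starting at $u+i-1$. To *treat* $B_u$ is to repair each $t_i$ from that window.

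An $L$-window $V$ starting at $v$ contains $B_u$ for all $u\in[v,v+(k-1)R+1]$. These are $P=(k-1)R+2$ consecutive values. Each such $B_u$ contains the remainder interval $I_l$ of $V$ with $l=\lceil(u-v)/R\rceil\le k$. Treating $B_u$ thus lowers $E(V)$ by at least $E^+(I_l)\ge E(V)$.

It suffices to treat the intervals $B_u$ with $u$ in one residue class modulo $P$. Over all classes, each $R$-window is charged at most $r$ times, and each period lies in at most $R$ such windows. Some class therefore costs at most $rRC/P$. For $R=2$, the bound matches Theorem 2. □

### 5.3. Tight instances

The integer $g(r)$ is attained by an instance with one large demand between two triangular seasons. Let

$$\delta_r=\min\{q^{n_1}+q^{n_2}-1:\ n_1+n_2<g(r)\}>0,\qquad R_0(r)=\lceil2r/\delta_r\rceil,$$

where $n_1,n_2$ are nonnegative integers. For instance, $R_0(1)=4$, $R_0(2)=36$ and $R_0(3)=48$.

**Theorem 6.** *If $R\ge R_0(r)$, then $\rho(R,R+r)=1+g(r)$. For all $1\le r<R$,*

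$$1+r\ln4-\frac{4r^2}R<\rho(R,R+r)<r\ln4+4.$$

**Proof.** The upper bounds follow from Theorem 4 and (6). For the lower bounds, let $T=2R-1$ and

$$b_i=b_{R+i}=\min(i,R-i)\quad(1\le i<R),\qquad b_R=-\sum_{i=1}^{R-1}b_i.$$

Every $R$-window has sum zero. The $(R+r)$-window starting at $v$ has sum $b_v+\dots+b_{v+r-1}$.

Let $N$ be a smallest $(R+r)$-cover. Suppose it has $n$ periods after period $R$, with values $u_1\le\dots\le u_n$ and total $U$. Suppose it has $n'$ periods before period $R$, with total $U'$.

Put $H=\lfloor R/2\rfloor$. For an integer $z$ with $r\le z\le H$, the $(R+r)$-window ending at $R+z$ has sum at least $r(z-r+1)$. Its entries after period $R$ are at most $z$. Hence

$$U'+\sum_{j:\,u_j\le z}u_j\ge r(z-r+1).\tag{13}$$

This also holds for $0\le z<r$, where the right side is nonpositive.

Set $Z_i=r^2+U'+u_1+\dots+u_i$ and $Z=Z_n=r^2+U+U'$. Taking $z=u_i-1$ in (13) gives $ru_i\le Z_{i-1}$, that is, $qZ_i\le Z_{i-1}$. Thus $q^nZ\le r^2+U'$. The sequence is symmetric about period $R$, so likewise $q^{n'}Z\le r^2+U$. Taking $z=H$ in (13) gives $Z\ge r(H+1)>rR/2$. Together these yield

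$$q^n+q^{n'}\le1+\frac{r^2}Z<1+\frac{2r}R.\tag{14}$$

If $R\ge R_0(r)$, then (14) forces $|N|=n+n'\ge g(r)$. For any $R>r$, (14) gives

$$2e^{-|N|/(2r)}\le2q^{|N|/2}<e^{2r/R},$$

so $|N|>r\ln4-4r^2/R$. Lemma 2 with $\nu=1$ concludes the proof. □

Theorem 2 might suggest that $1+r/k$ is the true value once $k\ge2$. This fails for every such $k$: when $r=1$, Theorem 5 is asymptotically exact.

**Theorem 7.** *For every $k\ge2$, $\ \lim_{R\to\infty}\rho(R,kR+1)=k/(k-1)$.*

**Proof.** Theorem 5 gives the upper bound. Fix an integer $P\ge3$, let $\Gamma=\sum_{n=1}^P(P^n+1)$, and take any $R>2\Gamma$.

*Construction.* Arrange the horizon in $J=(k-1)P+2$ rows of $R$ periods. Write $(j,i)$ for period $jR+i$, where $0\le j<J$ and $1\le i\le R$.

For $n=1,\dots,P$ in turn, reserve from left to right $P^n$ *early* columns, one column $\gamma_n$, $P^n$ *late* columns, and one column $\gamma_n'$. Let $j_n=(k-1)(n-1)$. In row $j$, place the following tokens for each $n$:

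- one token in column $\gamma_n'$;
- one token in each early column, if $j<j_n$;
- $P^n$ tokens in column $\gamma_n$, if $j_n\le j\le j_n+k$;
- one token in each late column, if $j>j_n+k$.

Let $b_t$ be the number of tokens in period $t$, except that $b_t=-\Gamma$ in column $R$. There are $J$ negative entries.

We may regard each row as holding the same $\Gamma$ tokens, each of which stays in place or moves right from one row to the next. An $R$-window contains each token at most once, and contains exactly one negative entry. Its sum is therefore nonpositive.

Let $V_n$ and $V_n'$ be the $(kR+1)$-windows starting at $t_n=(j_n,\gamma_n)$ and at $(j_n,\gamma_n')$, respectively. Each contains $k$ negative entries. The tokens in its starting column occur in it $k+1$ times. Every other token stays on one side of that column and occurs $k$ times. Hence

$$b(V_n)=P^n,\qquad b(V_n')=1.$$

*Size of a cover.* Let $N$ be a $(kR+1)$-cover. We show that $|N|\ge P-2$, so we may assume $|N|<P$.

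Call the $k+1$ periods of value $P^n$ *$n$-heavy*. Apart from these periods and $t_{n+1}$ (when $n<P$), every entry of $V_n$ is at most $P^{n-1}$. Thus $N$ contains an $n$-heavy period or $t_{n+1}$.

Put $N'=N\cup\{t_1,t_P\}$. Let $i<i'$ be consecutive elements of $\{n:t_n\in N'\}$. We claim that $[t_i,t_{i'})$ contains at least $i'-i$ elements of $N'$. This is clear if $i'=i+1$. Otherwise it contains:

- the period $t_i$;
- a period of $N\cap V_i'$, since $V_i'$ starts after $t_i$ and ends at $(j_{i+1}+1,\gamma_i')$, before $t_{i'}$;
- for each $n$ with $i+1\le n\le i'-2$, an $n$-heavy period of $N$ other than $t_n$.

A period of the last kind exists because neither $t_n$ nor $t_{n+1}$ is in $N$. Its row lies between $j_{i+1}+1$ and $j_n+k\le j_{i'}$, and its column lies strictly between $\gamma_i'$ and $\gamma_{i'}$. It therefore comes after $V_i'$ and before $t_{i'}$. The $i'-i$ listed periods are distinct, which proves the claim.

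Summing over consecutive pairs and counting $t_P$ gives $|N'|\ge P$, so $|N|\ge P-2$. By Lemma 2,

$$\rho(R,kR+1)\ge1+\frac{P-2}{(k-1)P+2}\qquad\text{for all }R>2\Gamma.$$

Letting $P$ grow completes the proof. □

## 6. Conclusion and further research directions

With stationary modes and a stationary limit, lengthening the window from $R$ to $kR+r$ raises the optimal cost, in the worst case, by a proportion between $r/k$ and $2r/k$. When $r$ is large and $r/R$ is small, the worst-case factor for $r$ additional periods is asymptotic to $r\ln4$. All lower bounds need only two modes. A regulator who wants a longer window to raise no company's optimal cost must choose a multiple of the current one.

Some restriction on time dependence is necessary. If the clean setups of Lemma 2 are made free in the periods with $b_t<0$, the sequences of Theorems 1 and 2 give $\mathrm{OPT}_R=0<\mathrm{OPT}_L$ whenever $R$ does not divide $L$. On the other hand, suppose that each $\bar e^m$ is stationary and that each setup or unit cost varies over time by a factor of at most $\Lambda$. Lemma 1 then holds with $\Lambda c(A)$, and every upper bound above of the form $1+\beta$ becomes $1+\Lambda\beta$.

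We have not determined $\rho(R,L)$ exactly for all pairs. For $k\ge2$, our upper and lower bounds on $\rho-1$ differ by a factor of at most $\min\{g(r)/r,\ k/(k-1)\}$. For $k=1$, the exact value remains open in general when $r$ is comparable to $R$. It would also be useful to know how the factor decreases when the ratio between the largest and smallest demand is bounded.
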